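# Convex adversarial classifiers via optimal couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport determines the smallest risk that a binary classifier can achieve against an adversary, but it says little about the classifier that achieves it. We determine the geometry of this classifier for a nonparametric family of distributions, in every dimension and for every norm and budget. If the log-likelihood ratio is convex whenever the classes are rigidly shifted within the budget, then there is a convex optimal decision region, and it is unique for all but at most one prior. The condition holds for Gaussians with nested covariances and for a Gaussian against any mixture of its translates. One convex function describes the optimal classifiers, risks and couplings. For Euclidean attacks and smooth positive densities, the decision boundary is smooth and solves a curvature equation. For strictly nested Gaussians it is analytic, moves smoothly with the budget, and is generically not a quadric. For well-conditioned Gaussians whose covariances differ in many directions, nested or not, we show that explicit quadrics are asymptotically optimal and we compute the optimal risk.

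## 1 Introduction

An adversary who may move each test point by $\epsilon$ turns classification from a pointwise comparison of densities into a nonlocal optimization over sets. Pydi and Jog [23] and Bhagoji, Cullina and Mittal [4] found the value of this problem. For equally likely classes it is $\frac12(1-D_\epsilon)$, where $D_\epsilon$ is the least probability, over all couplings of the classes, that the two points are more than $2\epsilon$ apart.

Pydi and Jog also found the optimizers for univariate Gaussian, uniform and triangular distributions, by constructing a coupling in each case. In all their examples the more concentrated class is declared on an interval. They asked for a coupling strategy that covers more distributions, as a way to understand optimal decision boundaries.

Their construction uses the order of the real line, and it starts from a guess of the optimal set. In higher dimensions there is no natural guess, even for two Gaussians with different covariances. We address two questions.

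**Question 1.** Does the geometry of the Bayes classifier survive an adversary whose budget is not small? Is the optimal adversarial classifier convex, unique and smooth?

**Question 2.** What are the optimal classifier, coupling and risk for multivariate Gaussians with different covariances?

### Our contributions

1. We prove that convexity can be checked on the simplest attacks, those that translate a whole class. If these leave the log-likelihood ratio convex, then a convex region is optimal against all attacks (Theorem 1). It is the only optimal region, except at one prior. The dimension, norm and budget are arbitrary.

2. We give a multivariate coupling strategy under the same condition (Theorem 2). It yields a dimension-free stability bound for the $0$-$1$ loss and convex minimax tests for adversarial signal detection.

3. For the Euclidean norm, we prove that the optimal boundary is smooth or analytic when the densities are. It is the outermost convex solution of a curvature equation (Theorem 3).

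4. For strictly nested Gaussians, the boundary depends smoothly on the budget, and generically no quadratic classifier is optimal (Theorem 4). Without nesting, quadratic classifiers are asymptotically optimal when the covariances are well conditioned and their difference has large stable rank (Theorem 5).

**Structure:** Section 2 gives the model and discusses related work. Section 3 proves convexity and constructs the coupling. Section 4 treats regularity and Section 5 treats Gaussians. The remaining proofs are in the appendices.

**Notation:** $B$ is the closed unit ball of the adversary's norm on $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. The budget is $\epsilon>0$, and $K=2\epsilon B$. We write $A^{\oplus\epsilon}=A+\epsilon B$ and $A^{\ominus\epsilon}=\{x:x+\epsilon B\subseteq A\}$. These sets are Lebesgue measurable when $A$ is Borel. Surface measure is $\mathcal H$, and $Q$ is the standard normal tail function.

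## 2 Model and assumptions

### 2.1 Adversarial risk

The classes have laws $\mu,\nu$, densities $f,g$, and prior odds $e^t:1$. A classifier is a Borel set $A$ on which class $\mu$ is declared. Its adversarial risk is
$$R_{\epsilon,t}(A)=\frac{e^t\big(1-\mu(A^{\ominus\epsilon})\big)+\nu(A^{\oplus\epsilon})}{1+e^t}.$$
The infimum over $A$ is $R^*_{\epsilon,t}$. We omit $t$ when $t=0$. Define
$$r(t)=\inf_{C\text{ Borel}}\big\{e^t\mu(C^c)+\nu(C+K)\big\}.\tag{1}$$
By inner regularity, compact sets $C$ suffice. The inclusions $A^{\ominus\epsilon}+K\subseteq A^{\oplus\epsilon}$ and $C\subseteq(C^{\oplus\epsilon})^{\ominus\epsilon}$ give $R^*_{\epsilon,t}=r(t)/(1+e^t)$. The transport formula of [4, 23] reads $r(0)=1-D_\epsilon(\mu,\nu)$.

### 2.2 Shift-convex pairs

**Definition 1.** The pair $(\mu,\nu)$ is *shift-convex* at budget $\epsilon$ if the following hold. The set $\Omega=\{f>0\}$ is open and convex, $f$ is continuous on $\Omega$, $g$ is positive and continuous, and
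$$x\mapsto\log\frac{g(x+h)}{f(x)}\quad\text{is convex on }\Omega\text{ for every }h\in K.$$

Here are three examples.

1. $\mu=\mathcal N(m,\Sigma)$ and $\nu=\mathcal N(m',\Sigma')$, with $0\prec\Sigma\preceq\Sigma'$ and arbitrary means.
2. $\mu$ has a log-concave density with respect to $\mathcal N(0,\Sigma)$, and $\nu=\eta*\mathcal N(0,\Sigma)$ for an arbitrary probability measure $\eta$. Here $\log g(y)+\frac12y^\top\Sigma^{-1}y$ is a log-Laplace transform, hence convex, and the quadratic terms in the ratio cancel. The class $\nu$ may be any dataset augmented with Gaussian noise.
3. $f$ is log-concave with bounded support, and $g$ is constant on $\Omega+K$.

**Remark.** Convexity for $h=0$ alone is not enough. Take the Euclidean plane with $\epsilon=1$. Let $\mu$ be a mixture of narrow Gaussians, with weights near $1/2$ at $(\pm10,0)$ and a small weight at $(0,1)$. Let $g\propto e^{Mx_2}f$, so that $\log(g/f)$ is affine. For large $M$ and sufficiently narrow components, $\nu$ concentrates near $(0,1)$. A union of two discs then has risk near $0$. If $A$ is convex and $A^{\ominus1}$ contains points near both $(\pm10,0)$, then $A^{\oplus1}$ covers almost all of $\nu$. So convex regions have risk at least $1/4-o(1)$.

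### 2.3 Related work

**Explicit solutions.** To our knowledge, the multivariate Gaussian problems solved exactly so far reduce to one dimension. The main case is a common covariance, where a halfspace is optimal [4, 11]. Yu [26] proved limit theorems for the threshold transport cost between i.i.d. product measures. Theorem 5(a) is a quantitative Gaussian analogue of his central limit theorem.

**Existence and uniqueness.** Existence was proved in [2, 6]. Frank [13] introduced a notion of uniqueness and analyzed it chiefly on the line. The idea that one function gives robust tests for all priors goes back to Huber and Strassen [18]. Frank and Niles-Weed [14] used the exponential loss to construct optimal scores and attacks, and we use that loss too. The new point here is that the score is convex.

**Regularity.** Bungert, García Trillos and Murray [6] showed that some Euclidean minimizer has a $C^{1,1/3}$ boundary. García Trillos and Murray [15] derived equation (9) below, and an evolution in $\epsilon$, assuming smoothness. Morris, Murray and Stinson [21] bound the distance to the Bayes classifier for small budgets. They note that the smoothness needed to use (9) is not known. We prove it for shift-convex pairs at every budget.

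**Convexity in transport and geometry.** Fathi, Gozlan and Prod'homme [12] proved Caffarelli's contraction theorem [7] by propagating convexity through entropic transport with the inequalities of Hölder and Prékopa; see also [17]. We borrow this idea and apply it to the unbalanced scaling iteration of [10]. For the ordinary perimeter, convex minimizers have likewise been obtained as level sets of one function [1].

## 3 Convex classifiers via entropic transport

Throughout this section, $(\mu,\nu)$ is shift-convex at budget $\epsilon$.

**Theorem 1.** There is a lower semicontinuous convex function $u:\mathbb R^d\to\mathbb R\cup\{\infty\}$, finite on $\Omega$ and infinite outside $\overline\Omega$, with the following properties. Put
$$C_t=\{u\le t\},\qquad A_t=C_t^{\oplus\epsilon},\qquad t_*=\inf u.$$

(a) For every $t\in\mathbb R$, the closed convex set $A_t$ is optimal, and
$$R^*_{\epsilon,t}=\frac1{1+e^t}\int\min(e^t,e^u)\,d\mu.$$

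(b) If $t\ne t_*$, every optimal classifier $A$ satisfies $\operatorname{int}A_t\subseteq A\subseteq A_t$.

By (a), the constant classifier $\emptyset$ is optimal exactly when $t\le t_*$. So whenever it can be beaten, the optimal classifier is unique and convex, up to the labels of boundary points.

Let $v(y)=\min_{x\in y-K}u(x)$. This function is convex, and $\{v\le t\}=C_t+K$.

**Theorem 2.** There is a measure $\pi$ on $\{(x,y):y-x\in K\}$ with marginals $e^u\mu$ and $\nu|_{\Omega+K}$. For $\pi$-almost every $(x,y)$ we have $v(y)=u(x)$, and
$$y-x\in\operatorname*{argmax}_{h\in K}\langle\nabla u(x),h\rangle.\tag{2}$$
The measure $\min(1,e^{-u(x)})\,\pi$, completed arbitrarily to a coupling of $\mu$ and $\nu$, attains $D_\epsilon(\mu,\nu)=\int(1-e^u)_+\,d\mu$.

For the Euclidean norm, (2) says that $y=x+2\epsilon\nabla u(x)/|\nabla u(x)|$ outside the convex core $\{u=t_*\}$. This extends the Gaussian coupling of [23], which translates the tails by $2\epsilon$ and rearranges the middle. Setting $\epsilon=0$ and $u=\log(g/f)$ gives the maximal coupling.

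**Corollary 1.** Suppose also that $f$ is log-concave and that $D=D_\epsilon(\mu,\nu)>0$. Then every classifier $A$ satisfies
$$R_\epsilon(A)-R^*_\epsilon\ \ge\ \frac{D}{128\log(2/D)}\,\mu\big(A^{\ominus\epsilon}\,\triangle\,C_0\big)^2.$$

The next result is an adversarial counterpart of the classical fact that convex acceptance regions suffice for testing a Gaussian mean [5].

**Corollary 2.** Let $\mu=\mathcal N(0,\Sigma)$ and $\nu_\theta=\mathcal N(\theta,\Sigma)$. For every nonempty compact $\Theta$, every norm and every budget, the worst-case risk $\max_{\theta\in\Theta}R_\epsilon(A;\mu,\nu_\theta)$ is minimized by a convex set $A$.

Appendix A proves the corollaries and states the theorems of Prékopa and Strassen used below.

### 3.1 Proofs of Theorems 1 and 2

We treat all priors at once. For finite absolutely continuous measures, define $r$ by (1) and set
$$\mathcal I(\mu,\nu)=\frac12\int_{\mathbb R}e^{-t/2}\,r(t)\,dt.$$
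For a lower semicontinuous $u$, with $v$ and $C_t$ as above, Fubini's theorem gives
$$\int e^{u/2}d\mu+\int e^{-v/2}d\nu=\frac12\int_{\mathbb R}e^{-t/2}\big[e^t\mu(C_t^c)+\nu(C_t+K)\big]dt\ \ge\ \mathcal I(\mu,\nu).\tag{3}$$
We must find a convex $u$ for which equality holds. The first lemma solves a regularized problem.

**Lemma 1.** Let $U$ be nonempty, bounded, open and convex. Let $V$ and $W$ be smooth near $\overline U$ and $\overline U+K$ respectively, with
$$\nabla^2V(x)-\nabla^2W(x+h)\succ0\qquad(x\in\overline U,\ h\in K).$$
Let $\mu'$ and $\nu'$ have densities $e^{-V}\mathbf 1_U$ and $e^{-W}\mathbf 1_{U+K}$, and suppose $\mu'(U)\le e$. Then there is $c>0$ such that, for every $N\ge1$, some convex functions $\phi:U\to\mathbb R$ and $\psi:U+K\to\mathbb R$ satisfy
$$\int e^{\phi}d\mu'+\int e^{-\psi}d\nu'\le\mathcal I(\mu',\nu')+\frac2N,\tag{4}$$
$$e^{-(N+1)\psi(y)}\ge c\int_{U\cap(y-K)}e^{-N\phi(x)}dx\qquad(y\in U+K).\tag{5}$$

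*Proof.* **Step 1: a kernel that preserves convexity.** Let $\Delta=\{(x,y):x\in U,\ y-x\in K\}$, a convex set. In the variables $(x,h)=(x,y-x)$, the Hessian of $V(x)-W(y)$ is bounded on $\Delta$, and its $xx$ block is uniformly positive definite. Hence, for $M$ large enough,
$$G(x,y)=V(x)-W(y)+M|y-x|^2$$
is jointly convex on $\Delta$. Fix such an $M$. Let $k(h)=Z^{-1}e^{-M|h|^2}\mathbf 1_K(h)$ be a probability density, and put $\pi^0(dx,dy)=k(y-x)\,\mu'(dx)\,dy$. Consider
$$F(\phi,\psi)=\int e^\phi d\mu'+\int e^{-\psi}d\nu'+\frac1N\int e^{N(\psi(y)-\phi(x))}d\pi^0.$$
Pointwise minimization in one argument, with the other fixed, gives the updates $\phi=\mathsf S_1\psi$ and $\psi=\mathsf S_2\phi$, where
$$e^{(N+1)\mathsf S_1\psi(x)}=\int e^{N\psi(x+h)}k(h)\,dh,\qquad e^{-(N+1)\mathsf S_2\phi(y)}=\frac1Z\int_{U\cap(y-K)}e^{-N\phi(x)-G(x,y)}dx.$$

Both updates send finite convex functions to finite convex functions. The first is finite because $x+K$ is a compact subset of the open set $U+K$, and it is convex by Hölder's inequality. The second is finite because $\phi$ is bounded below on $U$ and $U\cap(y-K)$ has positive volume. It is convex by Prékopa's theorem. Since $G$ is bounded, (5) holds whenever $\psi=\mathsf S_2\phi$, with $c$ independent of $N$.

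**Step 2: alternating minimization.** Start from $\phi_0=\psi_0=0$, and put $\psi_{j+1}=\mathsf S_2\phi_j$ and $\phi_{j+1}=\mathsf S_1\psi_{j+1}$. Each update decreases the nonnegative functional $F$, so the decrements tend to zero. With $z_j=e^{\phi_{j+1}-\phi_j}$, we have
$$F(\phi_j,\psi_{j+1})-F(\phi_{j+1},\psi_{j+1})=\int e^{\phi_j}\omega(z_j)\,d\mu',\qquad\omega(z)=1+\frac{z^{N+1}}N-\frac{N+1}Nz.$$
The function $\omega$ is positive on $[0,\infty)\setminus\{1\}$ and grows like $z^{N+1}/N$. So for each $\delta>0$ there is $C_\delta$ with $|z^{N+1}-1|\le\delta+C_\delta\,\omega(z)$. Also $\int e^{\phi_j}d\mu'\le F(0,0)$. We can therefore choose $j$ so that $\phi=\phi_j$, $\psi=\psi_{j+1}$ and $z=z_j$ satisfy
$$\int e^\phi\,|z^{N+1}-1|\,d\mu'\le\frac1N.$$

The measure $\pi^1=e^{N(\psi-\phi)}\pi^0$ has marginals $z^{N+1}e^\phi\mu'$ and $e^{-\psi}\nu'$. Thus $\pi^2=\min(1,z(x)^{-N-1})\,\pi^1$ has marginals at most $e^\phi\mu'$ and $e^{-\psi}\nu'$. Its mass $m$ satisfies
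$$\int e^\phi d\mu'+\int e^{-\psi}d\nu'=\int e^\phi(1+z^{N+1})\,d\mu'\le2m+\frac1N.$$

**Step 3: comparison with arbitrary sets.** For every Borel $C$ and every $(x,y)\in\Delta$, either $x\in C^c$ or $y\in C+K$. Hence
$$e^t\mu'(C^c)+\nu'(C+K)\ge\int\min\big(e^{t-\phi(x)},e^{\psi(y)}\big)\,d\pi^2.$$
Take the infimum over $C$ and integrate against $\frac12e^{-t/2}dt$. This gives
$$\mathcal I(\mu',\nu')\ge2\int e^{(\psi-\phi)/2}d\pi^2\ge2m-\int(\phi-\psi)_+\,e^{-N(\phi-\psi)}d\pi^0\ge2m-\frac1N.$$
The last step uses $se^{-Ns}\le1/(eN)$ and $\mu'(U)\le e$. This proves (4). ∎

**Comparison with Fathi et al. [12]:** Their iteration uses the Ornstein–Uhlenbeck kernel, which matches both the quadratic cost and the Gaussian reference measure. Our kernel must be supported on $K$, and our hypothesis gives convexity only for each fixed shift. The factor $e^{-M|h|^2}$ turns this into the joint convexity that Prékopa's theorem needs. Because $M$ does not depend on $N$, the factor disappears in the limit.

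**Lemma 2.** There is a lower semicontinuous convex $u$, finite on $\Omega$ and infinite outside $\overline\Omega$, such that $C_t$ attains (1) for every $t$.

*Proof.* Exhaust $\Omega$ by increasing bounded open convex sets $U_n$ with $\overline U_n\subset\Omega$. Convolve $-\log f$ and $-\log g$ with the same narrow mollifier, which preserves the convexity in Definition 1. Then add a small positive multiple of $|x|^2$ to the first function. We obtain $V_n,W_n$ satisfying the hypotheses of Lemma 1, within $1/n$ of $-\log f$ on $U_n$ and of $-\log g$ on $U_n+K$.

The corresponding measures $\mu_n,\nu_n$ converge in total variation to $\mu$ and $\nu|_{\Omega+K}$, and their densities converge pointwise. Restricting $\nu$ to $\Omega+K$ does not change $r$, because we may take $C\subseteq\Omega$ in (1). The values of (1) for $(\mu_n,\nu_n)$ are at most $e\min(1,e^t)$. So dominated convergence gives $\mathcal I(\mu_n,\nu_n)\to\mathcal I(\mu,\nu)$.

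Let $c_n$ be the constants from Lemma 1. Choose $N_n\to\infty$ with $(\log c_n)/N_n\to0$, and let $\phi_n,\psi_n$ be the resulting functions. If $E\subset\Omega\cap(y-K)$ is compact and has positive volume, then (5) gives, for large $n$,
$$\psi_n(y)\le\frac{N_n}{N_n+1}\sup_E\phi_n-\frac{\log(c_n\operatorname{vol}E)}{N_n+1}.\tag{6}$$

A convex function is at most its average over a ball centered at the point. So (4) bounds $\phi_n$ from above, locally uniformly in $\Omega$. Suppose $\phi_n(x_0)\to-\infty$ along a subsequence. By convexity and the upper bound, $\phi_n\to-\infty$ uniformly on a small ball around $x_0$. By (6), the same holds for $\psi_n$, which contradicts (4). Thus $(\phi_n)$ is pointwise bounded, and a subsequence converges locally uniformly on $\Omega$ to a finite convex function $\phi$ [24, Theorem 10.9].

Let $u$ be the lower semicontinuous hull of $2\phi$, extended by $\infty$ outside $\Omega$. Shrinking $E$ to a point in (6) gives
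$$\limsup_n\psi_n(y)\le\inf_{\Omega\cap(y-K)}\phi=v(y)/2\qquad(y\in\Omega+K).$$
The equality holds because boundary values of $u$ are limits along segments from any point of $\Omega$ [24, Theorem 7.5]. Outside $\Omega+K$ we have $v=\infty$ almost everywhere. Fatou's lemma and (4) now show that equality holds in (3).

Hence $e^t\mu(u>t)+\nu(v\le t)=r(t)$ for almost every $t$. The left side is right-continuous. The right side is continuous, since $r(t)\le r(s)\le e^{s-t}r(t)$ for $s>t$. So the equality holds for every $t$. ∎

*Proof of Theorem 2.* Take $u$ from Lemma 2. For $s<s'$, put $L=\{s<u\le s'\}$ and $L'=\{s<v\le s'\}$, and let $E$ be Borel. Compare $C_s$ with $C_s\cup(E\cap L)$ at level $s$, and compare $C_{s'}$ with $C_s$ at level $s'$. This gives
$$e^s\mu(E\cap L)\le\nu\big((E+K)\cap L'\big),\qquad\nu(L')\le e^{s'}\mu(L).$$
Sum over the intervals of a grid $t+\delta\mathbb Z$ and let $\delta\to0$. We obtain
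$$\int_Ee^u\,d\mu\le\nu\big((E+K)\cap\{v<\infty\}\big),\qquad\int_{C_t}e^u\,d\mu=\nu(v\le t).\tag{7}$$
In particular, $e^u\mu$ and $\nu|_{\Omega+K}$ have equal mass. Strassen's theorem provides $\pi$.

We have $v(y)\le u(x)$ whenever $y-x\in K$. By (7), the two sides have the same distribution under $\pi$, so they agree almost everywhere. Thus $x$ minimizes $u$ over $y-K$. Since $u$ is differentiable $\mu$-almost everywhere, the first-order condition gives (2).

Finally, (7) and Lemma 2 give $r(t)=\int\min(e^t,e^u)\,d\mu$. The measure $\min(1,e^{-u})\,\pi$ has marginals at most $\mu$ and $\nu$, and mass $r(0)=1-D_\epsilon$. It incurs no cost, so every completion is optimal. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 2 and the formula for $r(t)$, because $A_t^{\ominus\epsilon}\supseteq C_t$ and $A_t^{\oplus\epsilon}=C_t+K$.

For (b), apply (7) to compact subsets of $A^{\ominus\epsilon}$. This gives $\nu(A^{\oplus\epsilon})\ge\int_{A^{\ominus\epsilon}}e^ud\mu$, and hence
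$$(1+e^t)\big(R_{\epsilon,t}(A)-R^*_{\epsilon,t}\big)\ge\int_{A^{\ominus\epsilon}\triangle C_t}|e^t-e^u|\,d\mu.\tag{8}$$
Let $A$ be optimal. If $t<t_*$, then $\mu(A^{\ominus\epsilon})=0$ by (8). Optimality forces $\nu(A^{\oplus\epsilon})=0$, so $A=\emptyset=A_t$.

Suppose $t>t_*$. The set $O=\Omega\cap\{u<t\}$ is nonempty, open, convex and dense in $C_t$. In particular, $\mu(u=t)=0$. By (8), $A^{\ominus\epsilon}$ agrees with $O$ up to a $\mu$-null set. It therefore contains a dense subset of $C_t$, and so
$$A\supseteq C_t+\epsilon\operatorname{int}B=\operatorname{int}A_t.$$
It follows that $A^{\oplus\epsilon}\supseteq\operatorname{int}(C_t+K)$, and optimality gives $\nu(A^{\oplus\epsilon})=\nu(C_t+K)$. If some $z\in A$ lay outside $A_t$, a hyperplane would strictly separate it from $A_t$. Then $z+\epsilon B$ would contain a nonempty open set outside $C_t+K$. This is impossible because $g>0$. ∎

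## 4 Smooth decision boundaries via optimal couplings

The coupling moves each level set of $u$ onto a parallel surface. Conservation of mass then gives an elliptic equation, and convexity makes it uniformly elliptic.

**Theorem 3.** Let the norm be Euclidean and $d\ge2$. Let $(\mu,\nu)$ be shift-convex, with $f,g$ positive and $C^\infty$ on $\mathbb R^d$. Let $t>t_*$ and suppose $A_t\ne\mathbb R^d$.

(a) $\partial A_t$ is a $C^\infty$ hypersurface. It is real analytic if $f$ and $g$ are.

(b) Its principal curvatures satisfy $0\le\kappa_i<1/\epsilon$. At each $z\in\partial A_t$ with outer normal $n$,
$$e^tf(z-\epsilon n)\prod_{i=1}^{d-1}(1-\epsilon\kappa_i)=g(z+\epsilon n)\prod_{i=1}^{d-1}(1+\epsilon\kappa_i).\tag{9}$$

(c) $A_t$ contains every compact convex body whose boundary is $C^2$, has curvatures below $1/\epsilon$, and satisfies (9).

*Proof.* **Step 1: mass balance on each level.** For $s>t_*$, let $\Gamma_s=\partial(C_s+K)=\{v=s\}$, and let $P_s$ be the nearest-point projection onto $C_s$. A point $y\in\Gamma_s$ is at distance $2\epsilon$ from $C_s$. So $P_sy$ is the only minimizer of $u$ on $y-K$, and $x=P_{v(y)}y$ holds $\pi$-almost everywhere on $\{v>t_*\}$. Moreover, $v(y+h)\le u(x+h)$ for all $h$, with equality at $h=0$. Hence $\nabla v(y)=\nabla u(x)$ holds $\pi$-almost everywhere.

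Let $\zeta\in C_c(\mathbb R^d)$ and $\chi\in C_c((t_*,\infty))$. Integrate $\zeta(x)\chi(u(x))|\nabla u(x)|$ against $\pi$, and apply the coarea formula to each marginal. Since $\chi$ is arbitrary, for almost every $s>t_*$ we get
$$e^s\int_{\partial C_s}\zeta f\,d\mathcal H=\int_{\Gamma_s}(\zeta\circ P_s)\,g\,d\mathcal H.\tag{10}$$

Both sides are continuous in $s$. Indeed, convexity of $u$ makes $C_s$ locally continuous in the Hausdorff distance, so the projections converge locally uniformly. The boundaries are locally graphs of uniformly converging convex functions, whose gradients converge boundedly almost everywhere. Thus (10) holds at $s=t$ for every $\zeta$.

**Step 2: the equation holds almost everywhere.** Write $\Gamma=\Gamma_t$ and $P=P_t$. The outer normal of $\Gamma$ is $n(y)=(y-Py)/(2\epsilon)$, and the map $y\mapsto y-Py$ is $1$-Lipschitz. So $\Gamma$ is $C^{1,1}$, with principal curvatures $k_i\in[0,1/(2\epsilon)]$ almost everywhere. The Jacobian of $P:\Gamma\to\partial C_t$ is $\prod_i(1-2\epsilon k_i)$.

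The points of $\partial C_t$ with more than one unit normal form an $\mathcal H$-null set. By (10), their preimage in $\Gamma$ is also null. Outside this preimage $P$ is injective. The area formula and (10) therefore give
$$\prod_i(1-2\epsilon k_i(y))=\frac{g(y)}{e^tf(y-2\epsilon n(y))}\quad\text{for almost every }y\in\Gamma.\tag{11}$$
Each factor lies in $[0,1]$, and the right side is locally bounded away from zero. So each factor is locally bounded away from zero.

**Step 3: elliptic regularity.** Write $\Gamma$ locally as the graph of a concave $C^{1,1}$ function $\eta(\xi)$, and put $a(p)=(2\epsilon)^{-1}\sqrt{1+|p|^2}\,(I+pp^\top)$. The numbers $1-2\epsilon k_i$ are the eigenvalues of $a^{-1}(a+\nabla^2\eta)$, with $a=a(\nabla\eta)$. So (11) takes the form
$$\log\det\big(\nabla^2\eta+a(\nabla\eta)\big)=b(\xi,\eta,\nabla\eta),\tag{12}$$
where $b$ is smooth, and analytic if $f,g$ are. By Step 2, $cI\preceq\nabla^2\eta+a\preceq c^{-1}I$ almost everywhere for some $c>0$. On this range, $\log\det$ agrees with the concave, uniformly elliptic operator
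$$\mathcal F(X)=\min_{cI\preceq Y\preceq c^{-1}I}\big\{\log\det Y+\operatorname{tr}\big(Y^{-1}(X-Y)\big)\big\}.$$

Regard $a$ and $b$ as Lipschitz functions of $\xi$. A $C^{1,1}$ function that solves $\mathcal F(\nabla^2\eta+a(\xi))=b(\xi)$ almost everywhere is a viscosity solution [19]. Viscosity solutions of concave uniformly elliptic equations with Lipschitz dependence on $\xi$ satisfy interior $C^{2,\alpha}$ estimates [8, Theorems 6.6 and 8.1]. A $C^{2,\alpha}$ solution of the elliptic equation (12) is smooth [16, Lemma 17.16], and it is analytic when the equation is [20].

The map $y\mapsto y-\epsilon n(y)$ is a homeomorphism from $\Gamma$ onto $\partial A_t$. It is an immersion because $1-\epsilon k_i>0$, which proves (a). The curvatures of $\partial A_t$ are $\kappa_i=k_i/(1-\epsilon k_i)$. Thus $(1-\epsilon\kappa_i)/(1+\epsilon\kappa_i)=1-2\epsilon k_i>0$, and (11) gives (b).

**Step 4: maximality.** Let $A'$ be a body as in (c), and let $s$ be the least level with $A'\subseteq A_s$. Suppose $s>t$. Then $\partial A'$ touches $\partial A_s$ from inside. At the touching point the normals agree, and the ordered curvatures of $A'$ are at least those of $A_s$. Comparing (9) for the two sets gives $e^t\ge e^s$, a contradiction. ∎

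## 5 Multivariate Gaussian distributions

In this section the priors are equal, $\mu=\mathcal N(0,\Sigma)$ and $\nu=\mathcal N(m,\Sigma')$. A *quadratic classifier* is a set $\{q\le0\}$, where $q$ is a polynomial of degree at most two.

### 5.1 Gaussians with nested covariances

**Theorem 4.** Let $d\ge2$ and $0\prec\Sigma\prec\Sigma'$.

(a) For every norm and every $\epsilon>0$, the optimal classifier is a compact convex body, unique up to boundary points.

(b) For the Euclidean norm, its boundary is analytic and depends smoothly on $\epsilon\in(0,\infty)$.

(c) For the Euclidean norm, if $I$, $\Sigma^{-1}$ and $\Sigma'^{-1}$ are linearly independent, then no quadratic classifier is optimal for any $\epsilon>0$.

*Proof.* (a) If a sublevel set of $u$ were unbounded, $u$ would be nonincreasing along some direction $\theta\ne0$ [24, Theorems 8.6 and 8.7]. Theorem 2 would then give, for all $s>0$,
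$$\nu(B+s\theta)\le\int_{B+K+s\theta}e^u\,d\mu\le e^{\max_{B+K}u}\,\mu(B+K+s\theta).$$
This fails for large $s$, because $\theta^\top\Sigma'^{-1}\theta<\theta^\top\Sigma^{-1}\theta$. So the sublevel sets are bounded and $u$ is not constant. Since $\int e^ud\mu=1$, we have $t_*<0$, and Theorem 1 applies.

(b) Analyticity follows from Theorem 3. Smooth dependence is proved in Appendix B.1.

(c) By (a), an optimal quadratic classifier would be an ellipsoid. On its boundary, (9) reads
$$\prod_i\frac{1+\epsilon\kappa_i}{1-\epsilon\kappa_i}=\exp\big(\log f(z-\epsilon n)-\log g(z+\epsilon n)\big).$$
The left side and the exponent are continuous semialgebraic functions on a connected set. No nondegenerate arc of the graph of $\exp$ is semialgebraic, so both are constant.

Let the semiaxes be $a_1\ge\dots\ge a_d$. The curvatures are $a_1/a_{i+1}^2$ at an end of the longest axis and $a_d/a_i^2$ at an end of the shortest, for $1\le i<d$. The products can agree only if $a_1=a_d$. So the boundary is a sphere, of radius $\rho$ say. The even part of the exponent, as a function of $n$, now shows that $(\rho-\epsilon)^2\Sigma^{-1}-(\rho+\epsilon)^2\Sigma'^{-1}$ is a multiple of $I$. This contradicts linear independence. ∎

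**Comparison with García Trillos and Murray [15]:** Their evolution equation presupposes a smooth family of optimal boundaries. Part (b) provides such a family for all positive budgets. In particular, the abrupt change found in [23] for equal variances cannot occur when $\Sigma\prec\Sigma'$.

### 5.2 Gaussians with arbitrary means and covariances

We now drop nesting. Let the norm be Euclidean, and assume $I\preceq\Sigma,\Sigma'\preceq\Lambda I$ for a fixed $\Lambda$. Let $w$ be the $2$-Wasserstein distance between $\mu$ and $\nu$, and put $\tau=\|\Sigma'-\Sigma\|_{\rm op}$. There are two regimes.

For well-separated classes we use the quadratic-cost optimal map $Tx=m+Mx$, where $M\succ0$ and $M\Sigma M=\Sigma'$. With $S=M-I$ we have $w^2=|m|^2+\operatorname{tr}(S\Sigma S)$. Define
$$\sigma_1^2=\frac{m^\top\Sigma m+\frac12\operatorname{tr}[(S\Sigma)^2]}{w^2},\qquad\sigma_2^2=\frac{m^\top\Sigma'm+\frac12\operatorname{tr}[(SM\Sigma)^2]}{w^2},\qquad z=\frac{w^2-4\epsilon^2}{2w}.$$

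For nearby classes we use the space $\mathcal V\subset L^2(\mu)$ of centered polynomials of degree at most two, with norm $\|\cdot\|_\mu$. Let $Lp=-\Delta p+\langle\Sigma^{-1}x,\nabla p\rangle$, and let $\ell\in\mathcal V$ be $\log(g/f)$ minus its $\mu$-mean. Define
$$\varrho=\min\Big\{\|\ell-Lp\|_\mu:\ p\in\mathcal V,\ \int|\nabla p|^2d\mu\le4\epsilon^2\Big\}.\tag{13}$$

**Theorem 5.** The following estimates are uniform in the dimension, the budget and the Gaussian parameters.

(a) If $w\ge2$, then
$$R^*_\epsilon=\frac12\inf_{s\in\mathbb R}\Big[Q\Big(\frac s{\sigma_1}\Big)+Q\Big(\frac{z-s}{\sigma_2}\Big)\Big]+O_\Lambda\Big(\frac{\log w}w\Big).$$

(b) If $w$ stays bounded and $\tau\to0$, then $R^*_\epsilon=Q(\varrho/2)+o(1)$.

In each case a quadratic classifier attains the optimal risk up to the stated error. Consequently, the excess risk of the best quadratic classifier tends to zero whenever $\|\Sigma'-\Sigma\|_F/\|\Sigma'-\Sigma\|_{\rm op}\to\infty$.

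*Proof.* See Appendix B.2, which gives the classifiers explicitly. ∎

## 6 Discussion

For shift-convex pairs, the function $u$ takes over the role of the log-likelihood ratio. Its expanded sublevel sets are the optimal classifiers, its gradient directs the optimal coupling, and its distribution gives the optimal risk. The intervals found in [23] for univariate Gaussians are the one-dimensional case of this picture.

Several questions remain. We have no exact description for Gaussians with non-nested covariances in fixed dimension, and Theorem 5 needs bounded condition numbers. Inside the core $\{u=t_*\}$, our coupling comes from Strassen's theorem and is not explicit. At $t=t_*$ uniqueness can fail, as it does for two standard Gaussians whose means are $2\epsilon$ apart. Finally, convexity holds for every norm, but our regularity proof is Euclidean. The structure of the optimal boundary under $\ell_\infty$ attacks is left open.

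## Appendix A Proofs for Section 3

### A.1 The theorems of Prékopa and Strassen

Prékopa's theorem [22] states that if $H(x,y)$ is log-concave, then so is $y\mapsto\int H(x,y)\,dx$.

We use Strassen's theorem [25, Theorem 11] in the following form. Let $\alpha,\beta$ be finite Borel measures on $\mathbb R^d$ of equal mass, with $\alpha(E)\le\beta(E+K)$ for all closed $E$. Then they have a coupling concentrated on $\{y-x\in K\}$.

### A.2 Proof of Corollary 1

By Prékopa's theorem, $F(s)=\mu(u\le s)$ is log-concave. Since
$$D=\int(1-e^u)_+\,d\mu\le F(-D/2)+D/2,$$
we have $F(-D/2)\ge D/2$. On $[-D/4,\infty)$, concavity bounds the slope of $\log F$, and hence that of $F$, by $L_0=(4/D)\log(2/D)$.

Put $a=\mu(A^{\ominus\epsilon}\triangle C_0)$ and $\delta=a/(4L_0)\le D/4$. Then $\mu(|u|\le\delta)\le2L_0\delta=a/2$. Where $|u|>\delta$, we have $|1-e^u|\ge\delta/2$. So (8) gives
$$2\big(R_\epsilon(A)-R^*_\epsilon\big)\ge\frac{a\delta}4=\frac{a^2}{16L_0}.\qquad∎$$

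### A.3 Proof of Corollary 2

For a probability measure $\eta$ on $\Theta$, let $R(A,\eta)$ be the risk of $A$ against $\int\nu_\theta\,d\eta$. This is affine and weakly continuous in $\eta$. So $\inf_AR(A,\eta)$ is upper semicontinuous and attains its maximum $\bar R$ at some $\bar\eta$. Every classifier has worst-case risk at least $\bar R$. If $\bar R=1/2$, the empty set is minimax.

Otherwise, let $A=C^{\oplus\epsilon}$ be the classifier from Theorem 1 for $\bar\eta$. Fix $\theta\in\Theta$, and let $A^s=(C^s)^{\oplus\epsilon}$ be the one for $(1-s)\bar\eta+s\delta_\theta$. Then
$$(1-s)R(A^s,\bar\eta)+sR(A^s,\delta_\theta)\le\bar R\le R(A^s,\bar\eta).$$
Hence $R(A^s,\delta_\theta)\le\bar R$, and $R(A^s,\bar\eta)\to\bar R$ as $s\downarrow0$.

Since $C^s$ is closed and convex, $(A^s)^{\ominus\epsilon}=C^s$. Corollary 1 therefore gives $\mu(C^s\triangle C)\to0$. So each interior point of $C+K$ eventually lies in $C^s+K$. Fatou's lemma gives $R(A,\delta_\theta)\le\bar R$, and $A$ is minimax. ∎

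## Appendix B Proofs for Section 5

### B.1 Smooth dependence in Theorem 4

Fix $\epsilon_0>0$, and let $C_{s,\epsilon}$ be the convex minimizer of (1) at level $s\ge0$ and budget $\epsilon$. In fixed dimension, convex sets have uniformly bounded Gaussian surface area [3]. So the objective in (1) is continuous in $(s,\epsilon)$, uniformly over convex $C$.

As $(s,\epsilon)\to(0,\epsilon_0)$, the sets $C_{s,\epsilon}$ are therefore asymptotically optimal at $(0,\epsilon_0)$. By (8) they converge to $C_{0,\epsilon_0}$ in $\mu$-measure. They are convex and the limit is a convex body, so they also converge in Hausdorff distance.

The estimates in the proof of Theorem 3 are uniform for these sets. Thus the optimal boundaries are outward normal graphs of functions $\eta_{s,\epsilon}$ over the boundary at $(0,\epsilon_0)$, and $\eta_{s,\epsilon}\to0$ in $C^{2,\alpha}$. Taking logarithms in (9) gives an equation
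$$\mathcal G(\eta_{s,\epsilon},\epsilon)=s,$$
where $\mathcal G$ maps a neighborhood of $(0,\epsilon_0)$ in $C^{2,\alpha}\times\mathbb R$ smoothly into $C^\alpha$. Its linearization $\mathcal L$ in the first argument has principal part $-a^{ij}\nabla_{ij}$ with $(a^{ij})\succ0$. We show that $\mathcal L$ is invertible.

Since $u$ is convex and $t_*<0$, we have $0\le\eta_{s,\epsilon_0}\le Cs$ for small $s>0$. Also $\mathcal L_s(\eta_{s,\epsilon_0}/s)=1$, where
$$\mathcal L_s=\int_0^1D_1\mathcal G(\theta\eta_{s,\epsilon_0},\epsilon_0)\,d\theta\to\mathcal L.$$
Schauder estimates give a subsequential $C^2$ limit $\omega\ge0$ with $\mathcal L\omega=1$. At a zero of $\omega$ we would have $\mathcal L\omega\le0$, so $\omega>0$.

Suppose $\mathcal L\chi=0$ and $\lambda=\max(\chi/\omega)>0$. Then $\lambda\omega-\chi$ is nonnegative and vanishes somewhere. At that point $\lambda=\mathcal L(\lambda\omega-\chi)\le0$, a contradiction. The same argument applies to $-\chi$, so $\mathcal L$ is injective. It is invertible by the Fredholm alternative. The implicit function theorem now shows that $\epsilon\mapsto\eta_{0,\epsilon}$ is smooth near $\epsilon_0$. ∎

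### B.2 Proof of Theorem 5

Constants $C$ depend only on $\Lambda$. From $M\Sigma M=\Sigma'$ we get $\Lambda^{-1/2}I\preceq M\preceq\Lambda^{1/2}I$. From $\Sigma'-\Sigma=S\Sigma M+\Sigma S$ we get $\|\Sigma'-\Sigma\|_F\le Cw$. So if the ratio of norms in the theorem diverges, every subsequence has a further subsequence on which either $w\to\infty$, or $w$ is bounded and $\tau\to0$. The last assertion therefore follows from (a) and (b).

**Case (a): well-separated classes.** Define
$$a(x)=\frac{\langle m,x\rangle+\frac12\big(x^\top Sx-\operatorname{tr}(S\Sigma)\big)}w,\qquad b(x)=a(x)+\frac{|m+Sx|^2-w^2}{2w}.$$
Expanding the square gives
$$|Tx'-x|^2=w^2+2w\big(b(x')-a(x)\big)+(x'-x)^\top M(x'-x).\tag{14}$$
Under $\mu$, the polynomials $a,b$ are centered, with variances $\sigma_1^2,\sigma_2^2\in[1/C,C]$. Their Hessians have operator norm at most $C/w$.

For a centered quadratic $q$ of variance $\sigma^2$, the second-order Poincaré inequality [9, Theorem 2.2] bounds the total variation distance between its law and $\mathcal N(0,\sigma^2)$ by $C\|\nabla^2q\|_{\rm op}/\sigma$. So the laws of $a$ and $b$ are within $C/w$ of normal laws.

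*Upper bound.* The function $q(\xi)=\min_x\{2wa(x)+2|\xi-x|^2\}$ is a polynomial of degree at most two, since $S+2I\succ0$. Let $A=\{q\le2ws+2\epsilon^2\}$. Then $\{a\le s\}\subseteq A^{\ominus\epsilon}$.

By (14) and the inequality $|Tx'-x|^2\le2|\xi-x|^2+2|\xi-Tx'|^2$,
$$q(\xi)\ge w^2+2wb(x')-2|\xi-Tx'|^2.$$
So $Tx'\in A^{\oplus\epsilon}$ implies $b(x')\le s-z$. Hence $2R_\epsilon(A)\le\mu(a>s)+\mu(b\le s-z)$, and normal approximation gives the upper bound.

*Lower bound.* Let $E$ be compact and put $E'=T^{-1}((E+K)^c)$. By (1), it suffices to bound $\mu(E^c)+\mu(E'^c)$ from below. If $\mu(E)\le1/w$ or $\mu(E')\le1/w$, this sum is at least $1-1/w$. That is enough, because the infimum in the theorem is at most $1$.

Otherwise, choose $s,s'$ with
$$\mu(E\cap\{a\ge s\})=\mu(E'\cap\{b\le s'\})=1/w.$$
By Gaussian concentration, these two sets contain points $x$ and $x'$ with $|x-x'|^2\le C\log w$. Since $|Tx'-x|>2\epsilon$, (14) gives $s'\ge s-z-C(\log w)/w$. Therefore
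$$\mu(E^c)+\mu(E'^c)\ge\mu(a\ge s)+\mu(b\le s')-\frac2w\ge Q\Big(\frac s{\sigma_1}\Big)+Q\Big(\frac{z-s}{\sigma_2}\Big)-\frac{C\log w}w.$$

**Case (b): nearby classes.** Work along a sequence of problems. After passing to a subsequence, we may assume that $\epsilon$ and $\varrho$ converge in $[0,\infty]$. On $\mathcal V$, the operator $L$ is symmetric, has spectrum in $[1/\Lambda,2]$, and satisfies $\langle p,Lp\rangle_\mu=\int|\nabla p|^2d\mu$.

Call a sequence $q\in\mathcal V$ *diffuse* if $\|q\|_\mu$ is bounded and $\|\nabla^2q\|_{\rm op}\to0$. The sequence $\ell$ is diffuse, because $\nabla^2\ell=\Sigma^{-1}-\Sigma'^{-1}$ and $|m|+\|\Sigma'-\Sigma\|_F\le Cw$.

Write a diffuse $q$ as $\sum_i[\alpha_iZ_i+\beta_i(Z_i^2-1)]$ with independent standard normal $Z_i$. Then $\max_i|\beta_i|\to0$, and
$$\log\int e^qd\mu=\sum_i\Big[\frac{\alpha_i^2}{2(1-2\beta_i)}-\beta_i-\frac12\log(1-2\beta_i)\Big]=\frac12\|q\|_\mu^2+o(1).\tag{15}$$
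For diffuse $p$ and $q$, the following facts hold under the probability measure proportional to $e^p\mu$.

- The law of $q$ is asymptotically $\mathcal N(\langle p,q\rangle_\mu,\|q\|_\mu^2)$. This follows by applying (15) to $p+sq$ for each fixed $s$.
- We have $|\nabla q|^2-\langle q,Lq\rangle_\mu\to0$ in probability. Under $\mu$, the Poincaré inequality bounds the variance by $C\|\nabla^2q\|_{\rm op}^2\|q\|_\mu^2$. By (15), the tilted density is bounded in $L^2(\mu)$.

The minimizer of (13) is $p^*=(\lambda+L)^{-1}\ell$ for a multiplier $\lambda\ge0$, and the constraint is tight if $\lambda>0$. Put $q^*=\ell-Lp^*=\lambda p^*$, so that $\|q^*\|_\mu=\varrho$. The Hessian $H$ of $p^*$ solves
$$\lambda H+\Sigma^{-1}H+H\Sigma^{-1}=\nabla^2\ell.$$
Testing this on an extreme eigenvector of $H$ gives $(\lambda+2/\Lambda)\|H\|_{\rm op}\le\tau$. Also $(\lambda+1/\Lambda)\|p^*\|_\mu\le\|\ell\|_\mu$. So $p^*$ and $q^*$ are diffuse.

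*Upper bound.* If $\varrho\to0$, use a constant classifier. Otherwise $\lambda>0$, so $4\epsilon^2=\langle p^*,Lp^*\rangle_\mu$ is bounded. Moreover,
$$\langle q^*,Lq^*\rangle_\mu=(2\epsilon\lambda)^2,\qquad\langle q^*,\ell\rangle_\mu=\varrho^2+4\epsilon^2\lambda.$$
Under either class, an attack changes $q^*$ by at most $\epsilon|\nabla q^*|+o(1)$, which is $2\epsilon^2\lambda+o(1)$ in probability. Hence the classifier $\{q^*\le\frac12\langle q^*,\ell\rangle_\mu\}$ has both adversarial error probabilities at most $Q(\varrho/2)+o(1)$.

*Lower bound.* Fix $\theta\in(0,1)$. Put $p=0$ if $\epsilon\to0$, and $p=\theta p^*$ otherwise. In both cases
$$\mu(|\nabla p|>2\epsilon)\to0,\qquad\|\ell-Lp\|_\mu\le\varrho+O(1-\theta)+o(1).$$
Let $\tilde\mu$ be the image of $\mu$ under $x\mapsto x+\nabla p(x)$. It is Gaussian, with mean $\nabla p(0)$ and covariance $(I+H_p)\Sigma(I+H_p)$, where $H_p=\nabla^2p$. Its inverse covariance equals
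$$\Sigma^{-1}-H_p\Sigma^{-1}-\Sigma^{-1}H_p$$
up to a Frobenius error of $O(\|H_p\|_{\rm op}\|H_p\|_F)=o(1)$. So its centered log-density $\tilde\ell$ with respect to $\mu$ is diffuse, and $\|\tilde\ell-Lp\|_\mu\to0$.

Put $s=\|\ell-\tilde\ell\|_\mu$. By (15) and the first fact above, $\log(d\nu/d\tilde\mu)$ is asymptotically $\mathcal N(-s^2/2,s^2)$ under $\tilde\mu$. The total variation distance between $\tilde\mu$ and $\nu$ is therefore $1-2Q(s/2)+o(1)$. Following the map with a maximal coupling gives $D_\epsilon(\mu,\nu)\le1-2Q(s/2)+o(1)$. Thus $R^*_\epsilon\ge Q(s/2)-o(1)$, and letting $\theta\to1$ completes the proof. ∎
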